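# Exact complexity of zeroth-order proximal point algorithms at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** At any fixed temperature, the Zeroth-Order Proximal Point Algorithm (ZOPPA) converges to a fixed point of the Zeroth-Order Proximal Operator (ZOPO), provided that the operator is computed exactly. We determine how many function evaluations are needed to compute ZOPO, and how many to find one of its fixed points, when the objective is Lipschitz and possibly nonconvex. Both answers are given by one explicit function $Q$ of the dimension $d$ and of a dimensionless inverse temperature $s$. Up to polynomial factors, one value of ZOPO costs $Q(d,s)$ evaluations and a fixed point costs $Q(d/2,s)$. The lower bounds hold for all randomized adaptive algorithms. Once $s$ is of order $d$, finding a fixed point is therefore exponentially cheaper than performing a single iteration of ZOPPA. At low temperature it takes only the square root of the number of evaluations. The optimal method either computes the proximal step or jumps to a point where the soft Moreau envelope is lower.

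## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be accessible only through its values, and consider the problem

$$\min_{x\in\mathbb R^d} f(x).\tag{P}$$

For a stepsize $\lambda>0$ and a temperature $\delta>0$, the ZOPO of Osher, Heaton and Wu Fung [2] and the soft Moreau envelope are

$$\operatorname{zprox}^\delta_{\lambda,f}(x)=\frac{\mathbb E[y\,e^{-f(y)/\delta}]}{\mathbb E[e^{-f(y)/\delta}]},\qquad f^{\lambda,\delta}(x)=-\delta\log\mathbb E[e^{-f(y)/\delta}],\qquad y\sim\mathcal N(x,\lambda\delta I).$$

They satisfy $\operatorname{zprox}^\delta_{\lambda,f}(x)=x-\lambda\nabla f^{\lambda,\delta}(x)$. ZOPPA iterates this operator. Replacing the expectations by empirical means gives the estimator S-ZOPO and the algorithm S-ZOPPA, also known as consensus hopping or MPPI [4, 5].

Naldi, Labarrière, Molinari and Villa [1] proved that, for every fixed $\delta$, ZOPPA converges to a fixed point of ZOPO, that is, to a stationary point of $f^{\lambda,\delta}$. Their theorem for the sampled method assumes a convex envelope and bounded iterates, and does not bound the number of evaluations. They observe that S-ZOPO degenerates as $\delta$ decreases, and they suggest looking for better samplers.

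**The price of a temperature.** Two questions follow. How many evaluations does ZOPO require at a given temperature, if any sampler is allowed? And is iterating ZOPO the cheapest way to reach a fixed point? For a $G$-Lipschitz objective, set

$$s=\frac{G^2\lambda}{\delta},\qquad Q(m,s)=\max_{0\le t\le1}\Big(t+(1-t)\,e^{-ts/(2m)}\Big)^{-m}.\tag{1}$$

We prove that, up to polynomial factors,

$$\text{one value of ZOPO costs } Q(d,s),\qquad\qquad\text{a fixed point of ZOPO costs } Q(d/2,s).$$

The closest earlier result is [3]. It shows that sampling a $\sqrt s$-Lipschitz tilt of a Gaussian takes order $(1+\sqrt s)e^{s/8}$ queries in the worst case over all dimensions. This corresponds to the limit $Q(\infty,s)=e^{s/8}$, in which our two problems have the same exponent. However, the error floor $d\delta$ of [1] is smaller than the natural scale $\lambda G^2$ of a proximal step only when $s>d$. In that regime the dimension-free bound is exponentially loose, and the two problems separate.

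**Contributions.**

- **The cost of ZOPO.** We prove matching upper and lower bounds for every ratio between inverse temperature and dimension (Theorem 2).
- **The cost of a fixed point.** We prove matching bounds for finding a stationary point of $f^{\lambda,\delta}$ (Theorem 3). The algorithm needs neither convexity nor an assumption on its iterates.
- **ZOPPA is not optimal.** When $s$ is at least of order $d$, any implementation that follows the iterates of ZOPPA is, in the worst case, exponentially more expensive than necessary (Corollary 1).

Section 2 presents the setting, the algorithms and the inequality on which they rest. Section 3 states the main results, and Section 4 compares the exponents numerically. Related work is discussed in Appendix A.2, and the proofs are in Appendices A–C.

## 2 Problem setting and algorithms

Throughout, $d\ge2$, $s\ge1$, $\varepsilon\in(0,1]$ and $\Lambda=d+s$. The letters $c$ and $C$ denote positive absolute constants.

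**Assumption 2.1.**

- A1) $f$ has a minimizer and $e^{-f/\delta}$ is integrable.
- A2) $f$ is $G$-Lipschitz.

For continuous $f$, condition A1 is the standing assumption of [1]. Under A2 we have $\|\nabla f^{\lambda,\delta}\|\le G$, so ZOPO moves a point by at most $\lambda G$. We measure errors on this scale.

**Definition 1.** Consider randomized algorithms that know all the parameters, make at most $n$ adaptive evaluations of $f$, and succeed with probability at least $9/10$ for every $f$ satisfying Assumption 2.1.

- $\mathsf N_{\rm eval}(\varepsilon)$ is the least $n$ for the following task: given $x$, return a point within $\varepsilon\lambda G$ of $\operatorname{zprox}^\delta_{\lambda,f}(x)$.
- $\mathsf N_{\rm fix}(\varepsilon,\Delta)$ is the least $n$ for the following task: given $x^0$ with $f(x^0)-\min f\le\Delta$, return $x$ with $\|x-\operatorname{zprox}^\delta_{\lambda,f}(x)\|\le\varepsilon\lambda G$. Equivalently, $\|\nabla f^{\lambda,\delta}(x)\|\le\varepsilon G$.

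It is convenient to rescale. Let $\sigma=\sqrt{\lambda\delta}$ and $g(z)=-f(\sigma z)/\delta$, so that $g$ is $\sqrt s$-Lipschitz. Write $\gamma_v$ for the density of $\mathcal N(0,vI)$, and define

$$Z(\xi)=\int e^{g(\xi+z)}\gamma_1(z)\,dz,\qquad \mu_\xi(z)=\frac{e^{g(\xi+z)}\gamma_1(z)}{Z(\xi)},\qquad b(\xi)=\int z\,\mu_\xi(z)\,dz.$$

For $x=\sigma\xi$ we have $f^{\lambda,\delta}(x)=-\delta\log Z(\xi)$ and $\operatorname{zprox}^\delta_{\lambda,f}(x)=x+\sigma b(\xi)$. Since $\sigma\sqrt s=\lambda G$, the two tasks are to estimate $b(\xi)$ within $\varepsilon\sqrt s$, and to find $\xi$ with $\|b(\xi)\|\le\varepsilon\sqrt s$.

The algorithms have two modes: $m=d$ for evaluation and $m=d/2$ for fixed points. Both use a Gaussian wider than the one defining ZOPO. Its variance $\tau=\tau(m,s)>1$ is the solution of

$$\tau-1+\log\tau=\frac{s}{2m}.\tag{2}$$

Given a center $\xi$ and a level $h>0$, put $F(z)=e^{g(\xi+z)}/h$ and

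$$w=\gamma_\tau+F\gamma_1\quad\text{if } m=d,\qquad\qquad w=\sum_{j=0}^J\gamma_{v_j}+\sum_{j=0}^JF\gamma_{v_j}\quad\text{if } m=d/2,\tag{3}$$

where $J=\lceil d\log\tau\rceil$ and $v_j=\tau^{j/J}$. One value of $w$ takes one evaluation of $f$.

> **Algorithm 1. Run**
>
> **Input:** $\xi$, $m$, $h$, and $\eta\in(0,1]$. Set $R=15\sqrt\Lambda/\eta$, $r=1/(2R)$, $M=\lceil2dR^2\rceil$ and $n=\lceil180M^2Q(m,s)/\eta^2\rceil$.
>
> 1. Draw $z\sim\gamma_\tau$.
> 2. Repeat $n$ times: draw $y$ uniformly in the ball $B(z,r)$, and replace $z$ by $y$ with probability $\frac12\min\{1,w(y)/w(z)\}$.
> 3. Select a summand of (3) with probability proportional to its value at $z$.
>    - If it is $F\gamma_1$, report a **hit** $z$.
>    - If it is $F\gamma_{v_j}$ with $j\ge1$, report a **jump** $\zeta\sim\mathcal N\big((1-1/v_j)z,(1-1/v_j)I\big)$.
>    - Otherwise report a **miss**.

> **Algorithm 2. Probe**
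>
> **Input:** $\xi$, $m$, $\varepsilon$, and $\theta\in(0,1]$. Set $N_0=\lceil32\Lambda/(\varepsilon^2\theta)\rceil$, $N=\lceil32\Lambda N_0/\theta\rceil$ and $\eta=\theta/(4\Lambda N)$.
>
> For $i=0,\dots,\lfloor3\Lambda\rfloor$:
> 1. Make $N$ independent runs at level $h_i=2^{-i}\theta^{-1}e^{g(\xi)+\Lambda}$.
> 2. If there are at least $N_0$ hits, return the average $\hat b$ of the first $N_0$ as an **estimate**.
> 3. Otherwise, if there are at least $N/4$ jumps, return one of them, chosen uniformly.
>
> If the loop ends, return the estimate $0$.

> **Algorithm 3. J-ZOPPA: ZOPPA with jumps**
>
> **Input:** $x^0$, $\varepsilon$, $\Delta$. Set $\xi^0=x^0/\sigma$, $K=\lceil11(\Lambda+\Delta/\delta)/\varepsilon^2\rceil+1$ and $\theta=1/(170\Lambda K)$.
>
> For $k=0,\dots,K-1$, call Probe at $\xi^k$ with $m=d/2$.
> 1. If it returns a jump $\zeta$, set $\xi^{k+1}=\xi^k+\zeta$.
> 2. If it returns an estimate with $\|\hat b\|>\frac34\varepsilon\sqrt s$, set $\xi^{k+1}=\xi^k+\hat b$.
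> 3. Otherwise stop and return $\sigma\xi^k$.

The analysis rests on the following inequality, in which both exponents appear.

**Theorem 1.** *Let $g$ be $\sqrt s$-Lipschitz, $m\in\{d,d/2\}$ and $\tau=\tau(m,s)$. There is a coupling of $X\sim\mu_\xi$ and $Y\sim\gamma_\tau$ such that, for every $t\in[0,1]$, the density $\rho_t$ of $(1-t)X+tY$ satisfies*

$$\rho_t\le Q(d,s)\max\{\mu_\xi,\gamma_\tau\}\qquad\text{if } m=d,$$

$$\rho_t\le Q(d/2,s)\max\Big\{1,\frac{e^{g(\xi+\cdot)}}{Z(\xi)}\Big\}\,\gamma_{1-t+t\tau}\qquad\text{if } m=d/2.$$

The proof is given in Appendix B.1. The first right-hand side has integral at most $2Q(d,s)$. The second has a smaller constant, but its integral can be enormous. This happens only when $Z$ is much larger at some other center than at $\xi$, and the jumps exploit this fact.

## 3 Main results

### 3.1 The cost of ZOPO

**Theorem 2.** *For every $\varepsilon\in(0,1]$,*

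$$\mathsf N_{\rm eval}(\varepsilon)\le(\Lambda/\varepsilon)^C\,Q(d,s),$$

*and Algorithm 2 with $m=d$ attains this bound. Conversely, if $s\ge20$ and $\varepsilon\le1/4$, then*

$$\mathsf N_{\rm eval}(\varepsilon)\ge\frac{c}{1+s/d}\,Q(d,s).$$

The upper bound is proved in Appendix B.4 and the lower bound in Appendix C.2. The same function governs sampling from $\mu_\xi$ (Remark 1 in Appendix C.2).

### 3.2 The cost of a fixed point

**Theorem 3.** *For every $\varepsilon\in(0,1]$ and $\Delta\ge0$,*

$$\mathsf N_{\rm fix}(\varepsilon,\Delta)\le\Big(\frac{\Lambda+\Delta/\delta}{\varepsilon}\Big)^C\,Q(d/2,s),$$

*and J-ZOPPA attains this bound. Conversely, if $s\ge20$, $\Delta\ge\lambda G^2$ and $\varepsilon\le1/(10\Lambda^2)$, then*

$$\mathsf N_{\rm fix}(\varepsilon,\Delta)\ge\frac{c}{1+s/d}\,Q(d/2,s).$$

The upper bound is proved in Appendix B.4 and the lower bound in Appendix C.3.

**Sketch of proof.**

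**Step 1 - Paths with small congestion.** Theorem 1 gives random paths from $\mu_\xi$ to $\gamma_\tau$. At a suitable level $h$, their marginals are dominated by $Q\,w$, up to a polynomial factor.

**Step 2 - Equilibrium without mixing.** The chain in Algorithm 1 need not mix. Nevertheless, its density relative to $w$ has Dirichlet energy $O(1/n)$ after $n$ steps. By Step 1 this density is almost constant on $\mu_\xi$, so hits are almost exact samples.

**Step 3 - Step or jump.** Either hits or jumps are frequent. In the first case we can estimate ZOPO. In the second, a typical jump doubles $Z$, because the law of a jump is size-biased by $Z$. Either outcome certifies stationarity or decreases the envelope.

**Step 4 - Hiding mass in a cone.** For the lower bounds, we modify a radial function inside a cone with a random axis. For ZOPO the radial function can increase outwards, which permits a narrow cone. For fixed points it must keep the algorithm near the origin, so it is almost flat and the cone is wider. The two opening angles give exactly the two exponents.

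### 3.3 Discussion on the temperature

The function $Q(m,s)$ is strictly increasing in $m$, and $\log Q(m,s)$ has order $m\log(1+s/m)$ (Lemma 2). The polynomial factors are therefore negligible in the following sense.

**Corollary 1.** *Let $d\to\infty$ and $s/\log d\to\infty$, with $\varepsilon=1/(10\Lambda^2)$ and $\Delta=\lambda G^2$. Then*

$$\log\mathsf N_{\rm eval}\sim\log Q(d,s),\qquad\log\mathsf N_{\rm fix}\sim\log Q(d/2,s).$$

*In particular:*

1. *if $s/d\to0$, both logarithms are asymptotic to $s/8$;*
2. *if $s/d$ has a limit in $(0,\infty)$, the ratio $\mathsf N_{\rm eval}/\mathsf N_{\rm fix}$ grows exponentially in $d$;*
3. *if $s/d\to\infty$, then $\log\mathsf N_{\rm eval}\sim d\log(s/d)$ and $\mathsf N_{\rm fix}=\mathsf N_{\rm eval}^{1/2+o(1)}$.*

*Proof.* The hypotheses give $\log\Lambda=o\big(d\log(1+s/d)\big)$, and $\Delta/\delta=s$. Apply Theorems 2 and 3 and Lemma 2(iv). ∎

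With these values of $\varepsilon$ and $\Delta$, either task has cost polynomial in $d$ if and only if $s=O(\log d)$, that is, $\delta\gtrsim G^2\lambda/\log d$. No choice of sampler or outer iteration removes the low-temperature difficulty observed in [1]. Items 2 and 3 show that, at such temperatures, computing the first iterate of ZOPPA is harder than solving the problem that ZOPPA is meant to solve.

## 4 Numerical values and sampling considerations

For comparison, S-ZOPO needs at least $0.9\,e^{(1-\varepsilon)^2s/2}$ samples in the worst case, in every dimension. Take $f=G\|\cdot\|$ and let $\xi$ tend to infinity along $e_1$, so that $b(\xi)\to-\sqrt s\,e_1$. The estimate of $b(\xi)$ is a convex combination of standard Gaussian samples. One of them must therefore have first coordinate below $-(1-\varepsilon-o(1))\sqrt s$, and a union bound gives the claim. This is an instance of the phenomenon studied in [8].

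The table lists $\frac1d\log(\text{cost})$ for small $\varepsilon$, without polynomial factors. The last two columns are evaluations of (1).

| $s/d$ | S-ZOPO, at least | Dimension-free bound [3] | One value of ZOPO | A fixed point |
|---|---|---|---|---|
| 1 | 0.5 | 0.125 | 0.118 | 0.111 |
| 10 | 5 | 1.25 | 0.78 | 0.59 |
| 100 | 50 | 12.5 | 2.34 | 1.44 |
| 1000 | 500 | 125 | 4.24 | 2.42 |

## 5 Conclusion

For Lipschitz objectives, the costs of ZOPO and of its fixed points are now determined up to polynomial factors. In this sense a fixed point in dimension $d$ costs as much as one value in dimension $d/2$.

The polynomial factors have a large degree and were not optimized. The theorems therefore say little in small dimension, and the algorithms are not proposed as practical methods in their present form. The lower bound for fixed points requires inverse-polynomial accuracy, and the exponent at constant $\varepsilon$ remains open. The exact exponents for smooth or weakly convex objectives also remain open.

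## A Preliminaries

### A.1 Two elementary lemmas

**Lemma 1.** *Let $g$ be $\sqrt s$-Lipschitz. For all $\xi,\zeta\in\mathbb R^d$:*

- *(i)* $b(\xi)=\nabla\log Z(\xi)=\int\nabla g(\xi+z)\,\mu_\xi(z)\,dz$;
- *(ii)* $\int\|z\|^2\mu_\xi(z)\,dz\le2d+s$;
- *(iii)* $|\log Z(\xi)-g(\xi)|\le\Lambda$;
- *(iv)* $\log Z(\xi+\zeta)\ge\log Z(\xi)+\frac12\|b(\xi)\|^2-\frac12\|\zeta-b(\xi)\|^2$.

*Proof.* A change of variables gives $Z(\xi+\zeta)/Z(\xi)=\int e^{\langle\zeta,z\rangle-\|\zeta\|^2/2}\mu_\xi(z)\,dz$. Differentiating at $\zeta=0$ gives the first equality in (i), and Jensen's inequality gives (iv).

Gaussian integration by parts gives the second equality in (i). It also gives

$$\int\|z\|^2\mu_\xi=d+\int\langle z,\nabla g(\xi+z)\rangle\mu_\xi\le d+\frac s2+\frac12\int\|z\|^2\mu_\xi,$$

which is (ii).

For (iii), Jensen's inequality yields $\log Z(\xi)\ge g(\xi)-\sqrt{sd}$. The bound $\sqrt s\|z\|\le s+\|z\|^2/4$ yields $Z(\xi)\le2^{d/2}e^{g(\xi)+s}$. ∎

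Item (iv) is an inexact form of the descent inequality of [1].

**Lemma 2.** *Let $m,s>0$, $\alpha=s/(2m)$ and $\tau=\tau(m,s)$.*

*(i) We have $\tau\le1+\alpha$ and $Q(m,s)^{-1/m}=1-\dfrac{(\tau-1)^2}{\alpha\tau}\ge\dfrac1\tau$.*

*(ii) For $t\in[0,1]$, set*

$$v=1-t+t\tau,\qquad\beta=\frac{1-t}{v},\qquad\kappa=(1-\beta)\log\tau-\log v.\tag{4}$$

*Then $m\kappa+\beta ts/2\le\log Q(m,s)$.*

*(iii) If $0<s'<s$ and $\tau'=\tau(m,s')$, then*

$$\Big(1-\frac{2m(\tau'-1)^2}{\tau's}\Big)^m\le\frac{e^{s-s'}}{Q(m,s)}.$$

*(iv) $Q(m,s)$ is strictly increasing in $m$ and at most $e^{s/8}$. The quantity $\frac1m\log Q(m,s)$ is a positive continuous function of $\alpha$. It is asymptotic to $\alpha/4$ as $\alpha\to0$ and to $\log\alpha$ as $\alpha\to\infty$.*

*Proof.* (i) The function $t+(1-t)e^{-\alpha t}$ equals $1$ at $t=0$ and $t=1$, and is smaller in between. At a minimizer $t_*$, the first-order condition reads $e^{\alpha t_*}-1=\alpha(1-t_*)$. Hence $e^{\alpha t_*}$ solves (2), and

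$$\log\tau=\alpha t_*,\qquad\tau-1=\alpha(1-t_*).$$

The minimum is $t_*+(1-t_*)/\tau=1-(1-t_*)(1-1/\tau)$, which proves (i).

(ii) Put $v_*=1-t_*+t_*\tau$, so that $Q(m,s)^{1/m}=\tau/v_*$. We have

$$\kappa+\alpha\beta t=\log\frac\tau v+\frac{\alpha(1-t)(t-t_*)}v,\qquad\log\frac{v_*}v\le\frac{v_*-v}v=-\frac{\alpha(1-t_*)(t-t_*)}v.$$

Therefore $\kappa+\alpha\beta t\le\log(\tau/v_*)-\alpha(t-t_*)^2/v$. Multiply by $m$.

(iii) Let $B$ be the quantity in parentheses and $B'=Q(m,s')^{-1/m}$. By (i), $B=B'+(1-B')(s-s')/s$ and $(1-B')/B'\le\tau'-1\le s/(2m)$. Thus $B^m\le e^{(s-s')/2}/Q(m,s')$. Definition (1) gives $Q(m,s)\le e^{(s-s')/2}Q(m,s')$, and the claim follows.

(iv) For $t\in(0,1)$, the number $\big(t+(1-t)e^{-ts/(2m)}\big)^m$ is the weighted power mean of order $1/m$ of $1$ and $e^{-ts/2}$. It decreases strictly in $m$, and its limit is $e^{-t(1-t)s/2}\ge e^{-s/8}$. Since the maximum in (1) is interior, this proves the first claim.

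As $\alpha\to0$, we have $t+(1-t)e^{-\alpha t}=1-\alpha t(1-t)+O(\alpha^2)$ uniformly in $t$. As $\alpha\to\infty$, we have $\tau\sim\alpha$, so $t_*+(1-t_*)/\tau\sim(\log\alpha)/\alpha$. ∎

### A.2 Some other known results

The exponent $s/8$ in the limit of infinite dimension appears in [3], where the polynomial prefactor is also sharp. We claim no novelty for that limit. To our knowledge, formula (1), the complexity of the fixed-point problem and the separation between the two tasks are new.

He and Zhang [6] determine the cost of sampling smooth non-log-concave densities up to a constant in the exponent. Their lower bound raises the background density before hiding mass in it, as we do in Appendix C.2. Holzmüller and Bach [7] obtain optimal rates on the cube, with constants that depend on the dimension. Fiedler and Borghi [5] give finite-sample upper bounds for S-ZOPPA at low temperature.

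Several tools below are classical.

- Theorem 1 uses the triangular map of Knothe [9] and displacement interpolation [10], as in transport proofs of the Prékopa–Leindler inequality.
- The weight (3) is a form of simulated tempering [11], and the chain is the ball walk [12].
- Lemma 3 is a canonical-path argument [13]. Transport interpolations are used for a similar purpose in [14].
- Drawing conclusions from the small Dirichlet energy of a chain that has not mixed is the viewpoint of [15].
- A jump resembles the Gaussian half-step of the proximal sampler [16]. Random hops are combined with proximal steps, for a different purpose, in [17].

## B Upper bounds: proofs for Sections 2 and 3

In B.1–B.3 the center $\xi$ is fixed, and we write $\mu=\mu_\xi$, $Z=Z(\xi)$ and $Q=Q(m,s)$.

### B.1 Proof of Theorem 1

Let $T$ be the Knothe map from $\mu$ to $\gamma_\tau$. Its component $T_i(x_1,\dots,x_i)$ is the quantile function of $\mathcal N(0,\tau)$ applied to the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. The marginals of $\mu$ are positive and continuous. Hence $x_i\mapsto T_i$ is a $C^1$ bijection of $\mathbb R$ with positive derivative, and

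$$\mu(x)=\gamma_\tau(T(x))\prod_i\partial_iT_i(x).$$

Set $Y=T(X)$. Fix $t$ and $x$, and write $y=T(x)$, $z=(1-t)x+ty$ and $D=\|x-y\|$. The map $x\mapsto z$ is a triangular bijection of the same kind. Changing variables one coordinate at a time gives

$$\rho_t(z)=\mu(x)\Big/\prod_i\big(1-t+t\,\partial_iT_i(x)\big).$$

Take $v,\beta,\kappa$ from (4), and note that $1-\beta=t\tau/v$. For $a>0$, the weighted arithmetic–geometric mean inequality gives

$$1-t+ta=v\big(\beta+(1-\beta)a/\tau\big)\ge v\,(a/\tau)^{1-\beta}.$$

Applying this to every factor yields

$$\rho_t(z)\le e^{d\kappa}\,\mu(x)^\beta\,\gamma_\tau(y)^{1-\beta}.$$

We now move both arguments to $z$. We have $\beta+(1-\beta)/\tau=1/v$ and

$$\beta\|x\|^2+\frac{1-\beta}\tau\|y\|^2=\frac{(1-t)\|x\|^2+t\|y\|^2}v=\frac{\|z\|^2}v+\beta tD^2.$$

Also $g(\xi+x)\le g(\xi+z)+t\sqrt s\,D$ and $\sqrt s\,D-D^2/2\le s/2$. Therefore

$$\rho_t(z)\le e^{d\kappa+\beta ts/2}\,\mu(z)^\beta\,\gamma_\tau(z)^{1-\beta}.\tag{5}$$

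For $m=d$, the claim follows from Lemma 2(ii).

For $m=d/2$, use the identity $\gamma_1^\beta\gamma_\tau^{1-\beta}=e^{-d\kappa/2}\gamma_v$ to rewrite (5) as

$$\rho_t(z)\le e^{d\kappa/2+\beta ts/2}\Big(\frac{e^{g(\xi+z)}}Z\Big)^\beta\gamma_v(z),$$

and apply Lemma 2(ii) again. ∎

### B.2 Analysis of one run

Let $P$ be the Markov kernel in step 2 of Algorithm 1. It is reversible for the finite measure $w(z)\,dz$ and lazy, so it is self-adjoint on $L^2(w)$ with spectrum in $[0,1]$. Since $\gamma_\tau\le w$, the point $z$ at the end of step 2 has density $\phi w$, where

$$\phi=P^n(\gamma_\tau/w),\qquad0\le\phi\le1.$$

We have $\|\gamma_\tau/w\|_{L^2(w)}^2\le1$, and $x^{2n}(1-x)\le1/(2n)$ on $[0,1]$. The spectral theorem then gives

$$\langle\phi,(I-P)\phi\rangle_{L^2(w)}=\frac1{4|B_r|}\iint_{\|y-z\|<r}(\phi(y)-\phi(z))^2\min\{w(y),w(z)\}\,dy\,dz\le\frac1{2n},\tag{6}$$

where $|B_r|$ is the volume of a ball of radius $r$. This bound does not depend on the total mass of $w$. Put $a=\int\phi\,\gamma_\tau$.

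**Lemma 3 (Paths).** *Let $(X_t)_{t\in[0,1]}$ be a random path such that $X_1\sim\gamma_\tau$ is independent of $X_0$ and every $X_t$ has density at most $Hw$. Suppose that, with probability at least $1-\eta^2/2$, the path is $R$-Lipschitz and stays in $B(0,R)$. Then*

$$\mathbb E(\phi(X_0)-a)^2\le\frac{45M^2H}n+\frac{\eta^2}2.$$

*Proof.* Let $\Gamma(z)$ be the average of $(\phi(y)-\phi(z))^2$ over $y\in B(z,r)$. On $B(0,R+1)$, the logarithm of each summand of $w$ is Lipschitz with constant $R+1+\sqrt s\le1/r$. Hence $w(y)\ge w(z)/e$ whenever $\|z\|\le R$ and $\|y-z\|\le r$. By (6),

$$\int_{B(0,R)}\Gamma\,w\le\frac{2e}n.$$

If $\|z-z'\|\le r/d$, then $B(z,r)\cap B(z',r)$ contains a ball of radius $r(1-\frac1{2d})$, whose volume is at least $|B_r|/2$. Average the inequality

$$(\phi(z)-\phi(z'))^2\le2(\phi(z)-\phi(y))^2+2(\phi(y)-\phi(z'))^2$$

over $y$ in that ball. This gives $(\phi(z)-\phi(z'))^2\le4\Gamma(z)+4\Gamma(z')$.

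On the event in the statement, consecutive points $X_{i/M}$ are within $R/M\le r/d$ of each other. By the Cauchy–Schwarz inequality,

$$(\phi(X_0)-\phi(X_1))^2\le4M\sum_{i=0}^{M-1}\big(\Gamma(X_{i/M})+\Gamma(X_{(i+1)/M})\big).$$

This event contributes at most $8M^2H\cdot2e/n\le45M^2H/n$ to the expectation of the left side. Its complement contributes at most $\eta^2/2$. Finally, independence and Jensen's inequality give $\mathbb E(\phi(X_0)-a)^2\le\mathbb E(\phi(X_0)-\phi(X_1))^2$. ∎

**Proposition 1.** *Suppose that $\omega:=Z/h\le1$. One run has the following properties.*

- *(a) The location of a hit can be modified, on an event of probability at most $\eta$, so that its law conditional on a hit is exactly $\mu$.*
- *(b) Either $\mathbb P(\text{jump})\ge\frac12$, or $\mathbb P(\text{hit})\ge\frac\omega{4\Lambda}-2\eta$.*
- *(c) $\mathbb P\big(\text{jump and }Z(\xi+\zeta)\le2Z\big)\le2\Lambda\omega$.*

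*Proof.* By Lemma 2(i), $\tau\le1+s/d$. Thus $d\tau\le\Lambda$ and $J+1\le s+2\le\Lambda$. In the mode $m=d/2$, every $v\in[1,\tau]$ lies in some interval $[v_{j-1},v_j]$, and then

$$\gamma_v\le(v_j/v)^{d/2}\gamma_{v_j}\le2\gamma_{v_j}.\tag{7}$$

Take $(X,Y)$ from Theorem 1 and an independent $Y'\sim\gamma_\tau$. During the first half of the time interval, move linearly from $X$ to $Y$. During the second half, follow $Y\cos\psi+Y'\sin\psi$ as $\psi$ increases uniformly from $0$ to $\pi/2$. The second half has marginal $\gamma_\tau$. By Theorem 1 and (7), every marginal of the path is at most $(2Q/\omega)w$.

If $X$, $Y$ and $Y'$ have norm at most $R/5$, the path is $R$-Lipschitz and stays in $B(0,R)$. By Lemma 1(ii) and Markov's inequality, this fails with probability at most $100\Lambda/R^2\le\eta^2/2$. Lemma 3 gives $\int(\phi-a)^2\mu\le\eta^2/\omega$, and hence

$$\omega\int|\phi-a|\,\mu\le\eta.\tag{8}$$

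In the mode $m=d/2$, repeat the argument with $X\sim\gamma_{v_j}$ and $Y=\sqrt{\tau/v_j}\,X$. By (7) we may take $H=2$, so

$$\int|\phi-a|\,\gamma_{v_j}\le\eta\qquad(0\le j\le J).\tag{9}$$

(a) The sub-probability density of a hit is $\phi F\gamma_1=\omega\phi\mu$. By (8), it is within $\eta$ of $a\omega\mu$ in $L^1$. Therefore $|\mathbb P(\text{hit})-a\omega|\le\eta$, and the density is within $2\eta$ of $\mathbb P(\text{hit})\mu$ in $L^1$. A maximal coupling of the conditional laws proves (a).

(b) The probability of a miss is $a$ if $m=d$. It is $\sum_j\int\phi\gamma_{v_j}$ if $m=d/2$. By (9), it is at most $\Lambda(a+\eta)$ in both cases. The probability of a hit is at most $a+\eta$. If $\mathbb P(\text{jump})<\frac12$, it follows that $2\Lambda(a+\eta)\ge\frac12$. Then $\mathbb P(\text{hit})\ge a\omega-\eta\ge\omega/(4\Lambda)-2\eta$.

(c) There are no jumps if $m=d$, so let $m=d/2$ and $j\ge1$. The product of $\gamma_{v_j}(z)$ and the conditional density of $\zeta$ given $z$ equals $\gamma_{v_j-1}(\zeta)\gamma_1(z-\zeta)$. Since $\phi\le1$, the sub-probability density of a jump with index $j$ is at most

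$$\gamma_{v_j-1}(\zeta)\int F(z)\gamma_1(z-\zeta)\,dz=\gamma_{v_j-1}(\zeta)\,\frac{Z(\xi+\zeta)}h.$$

Its integral over $\{\zeta:Z(\xi+\zeta)\le2Z\}$ is at most $2\omega$. Sum over $j$. ∎

### B.3 Analysis of Probe

**Proposition 2.** *Probe makes at most $(\Lambda/(\varepsilon\theta))^CQ$ evaluations. With probability at least $1-17\Lambda\theta$, it returns either an estimate with $\|\hat b-b(\xi)\|\le\varepsilon\sqrt s/4$ or a jump with $Z(\xi+\zeta)>2Z(\xi)$.*

*Proof.* There are at most $4\Lambda N$ runs, each with $n+1$ evaluations. This gives the cost.

Let $\omega_i=Z/h_i$. By Lemma 1(iii), $\theta e^{-2\Lambda}\le\omega_0\le\theta$. There is therefore an index $i_*\le3\Lambda$ with $\theta/2<\omega_{i_*}\le\theta$. Imagine that all runs at levels $i\le i_*$ are performed. Proposition 1 applies to each of them. We bound the probabilities of three kinds of failure.

*No return by level $i_*$.* At that level, either $\mathbb P(\text{jump})\ge\frac12$ or

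$$\mathbb P(\text{hit})\ge\frac\theta{8\Lambda}-2\eta\ge\frac\theta{16\Lambda}.$$

So the expected number of jumps is at least $N/2$, or the expected number of hits is at least $2N_0$. By Chebyshev's inequality, a binomial variable $S$ falls below half its mean with probability at most $4/\mathbb ES$. This failure has probability at most $\theta$.

*A bad estimate at a level $i\le i_*$.* Modify all hits as in Proposition 1(a). With probability at least $1-4\Lambda N\eta=1-\theta$, nothing changes. Conditional on which runs are hits, jumps and misses, the modified hits are independent with law $\mu$. The choice of the hits to be averaged depends only on these labels. By Lemma 1(ii) and Chebyshev's inequality, their average is farther than $\varepsilon\sqrt s/4$ from $b(\xi)$ with probability at most $32\Lambda/(N_0\varepsilon^2s)\le\theta$. This failure has probability at most $2\theta$.

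*A bad jump at a level $i\le i_*$.* Call a jump bad if $Z(\xi+\zeta)\le2Z$. By Proposition 1(c), the expected number of bad jumps at level $i$ is at most $2\Lambda\omega_iN$. A returned jump is uniform among at least $N/4$ candidates. Level $i$ therefore returns a bad jump with probability at most $8\Lambda\omega_i$. The sum over $i\le i_*$ is at most $16\Lambda\theta$.

The total is $(16\Lambda+3)\theta\le17\Lambda\theta$. ∎

### B.4 Proof of the upper bounds in Theorems 2 and 3

For Theorem 2, call Probe at $\xi=x/\sigma$ with $m=d$ and $\theta=1/(170\Lambda)$, and return $x+\sigma\hat b$. This mode has no jumps, so Proposition 2 gives the result.

For Theorem 3, with probability at least $9/10$ every call made by J-ZOPPA satisfies the conclusion of Proposition 2. We work on this event.

If the algorithm stops at step $k$, then $\|b(\xi^k)\|\le\frac34\varepsilon\sqrt s+\frac14\varepsilon\sqrt s=\varepsilon\sqrt s$, as required. A jump increases $\log Z$ by more than $\log2$. If a step $\hat b$ is taken, then $\|b(\xi^k)\|>\varepsilon\sqrt s/2$, and by Lemma 1(iv) the increase is at least

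$$\frac12\Big(\frac14-\frac1{16}\Big)\varepsilon^2s\ge\frac{\varepsilon^2}{11}.$$

So every iteration that does not stop increases $\log Z$ by at least $\varepsilon^2/11$. On the other hand, by Lemma 1(iii),

$$\sup\log Z\le\sup g\le g(\xi^0)+\Delta/\delta\le\log Z(\xi^0)+\Lambda+\Delta/\delta.$$

The algorithm therefore stops within $K$ iterations. Multiplying the cost in Proposition 2 by $K$ proves the bound. ∎

## C Lower bounds

We take $x=x^0=0$ and describe objectives through $g$. Expectations are over $z\sim\gamma_1$.

### C.1 Hiding mass in a cone

For a unit vector $u$, let $\mathcal C_u(\psi_0)$ be the set of nonzero vectors whose angle with $u$ is less than $\psi_0$.

**Lemma 4.** *Let $0<\psi_0\le\pi/2$. Let $g_0$ and $(g_u)_{\|u\|=1}$ be admissible instances such that $g_u=g_0$ outside $\mathcal C_u(\psi_0)$. Suppose that, for every $u$, no answer is correct for both $g_0$ and $g_u$. Then an algorithm that succeeds with probability $9/10$ needs $n\ge0.8\,(\sin\psi_0)^{-(d-1)}$ evaluations.*

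*Proof.* Let $u$ be uniform on the sphere. Its angle with a fixed nonzero vector has density proportional to $\sin^{d-2}\psi$ on $[0,\pi]$. The substitution $\sin\psi=y\sin\psi_0$ gives

$$\int_0^{\psi_0}\sin^{d-2}\psi\,d\psi\le\sin^{d-1}\psi_0\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1-y^2}}=\sin^{d-1}\psi_0\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi.$$

So a fixed point lies in $\mathcal C_u(\psi_0)$ with probability at most $\sin^{d-1}\psi_0$.

Run the algorithm on $g_0$, independently of $u$. With probability at least $0.9-n\sin^{d-1}\psi_0$, it answers correctly and makes no query in the cone. On this event, the run on $g_u$ with the same internal randomness is identical, and its answer is wrong. This probability must be at most $0.1$. ∎

Both constructions use the following quantities. Given $m$ and $0<s'<s$, redefine

$$\tau=\tau(m,s'),\qquad p=\sqrt{d/\tau}\,(\tau-1),\qquad A=\frac d2(\tau-1+\log\tau)=\frac{ds'}{4m}.$$

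By Lemma 2(i), $p^2<ds'/(2m)$. For every $\varrho>0$ we have $\|z\|\le\frac12(\varrho+\|z\|^2/\varrho)$. Taking $\varrho=\sqrt{d\tau}$ and $\varrho=\sqrt{d/\tau}$, respectively, gives

$$\mathbb Ee^{p\|z\|}\le e^{d(\tau-1)/2}\tau^{d/2}=e^A,\qquad\mathbb Ee^{-p\|z\|}\ge e^{-d(1-1/\tau)/2}\tau^{-d/2}=e^{p^2/2-A}.\tag{10}$$

Write $z_u=\langle u,z\rangle$ and $z_\perp=z-z_uu$. For a parameter $q>0$, let

$$\ell_u(z)=qz_u-p\|z_\perp\|.$$

This function is $\sqrt{p^2+q^2}$-Lipschitz.

In each construction we will check that

$$\sin^d\psi_0\le\Big(1-\frac{2mp^2}{ds}\Big)^m,\qquad s-s'\le18.\tag{11}$$

Lemmas 4 and 2(iii) then give $n\ge c\,Q(m,s)^{1-1/d}$. By Lemma 2(i), $Q(m,s)^{1/d}\le1+s/d$ for $m\in\{d,d/2\}$. This yields the stated lower bounds.

### C.2 Proof of the lower bound in Theorem 2

Let $m=d$ and $s'=s-6$, so that $A=s'/4$ and $p^2<s/2$. Put $q=\sqrt{s-p^2}$, so that $q>\sqrt{s/2}>p$. Define

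$$g_0(z)=p\|z\|,\qquad g_u=\max\{g_0,\ell_u\}.$$

Both functions are $\sqrt s$-Lipschitz.

*The cone.* Write $p=\sqrt s\sin\chi$ with $0<\chi<\pi/4$. If $z\ne0$ makes an angle $\psi$ with $u$, then $\ell_u(z)>g_0(z)$ means $\cos(\psi+\chi)>\sin\chi$. This is equivalent to $\psi<\psi_0:=\pi/2-2\chi$. Hence $\sin\psi_0=\cos2\chi=1-2p^2/s$, which gives (11).

*The two answers.* For $g_0$, symmetry gives $b(0)=0$. For $g_u$, the independence of $z_u$ and $z_\perp$, the inequality $\|z_\perp\|\le\|z\|$ and (10) give

$$Z(0)\ge\mathbb Ee^{\ell_u}\ge e^{(q^2+p^2)/2-A}=e^{A+3}.$$

The complement of the cone contributes at most $\mathbb Ee^{g_0}\le e^A$ to $Z(0)$. Thus $\mu_0$ gives the cone mass at least $1-e^{-3}$. Almost everywhere, the derivative of $g_u$ in direction $u$ equals $q$ inside the cone and is at least $-p$ outside it. By Lemma 1(i),

$$\langle u,b(0)\rangle\ge q(1-2e^{-3})>0.6\sqrt s.$$

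*Assumption A1.* Replace every instance $g$ by $\min\{g,\sqrt s\,(L-\|z\|)\}$. The new instances satisfy Assumption 2.1 and still agree outside the cone. The first is still radial, so $b(0)=0$ for it. By dominated convergence, the strict inequality above persists for large $L$. By rotation invariance, one value of $L$ works for all $u$.

The two correct values of $b(0)$ are more than $0.6\sqrt s$ apart, so no answer is within $\sqrt s/4$ of both. Lemma 4 applies. ∎

**Remark 1 (Sampling).** Returning the first hit at the level where Probe stops, with $m=d$, samples $\mu_\xi$ within $2\theta$ in total variation. Conversely, a sampler with total variation error $0.1$ must output a point of the cone with probability at least $0.8$ on every $g_u$. Counting the output as one more query, the proof of Lemma 4 gives $(n+1)\sin^{d-1}\psi_0\ge0.8$. Sampling a $\sqrt s$-Lipschitz tilt of a Gaussian in dimension $d$ therefore also costs $Q(d,s)$, up to polynomial factors.

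### C.3 Proof of the lower bound in Theorem 3

Let $m=d/2$ and $s'=s-18$, so that $A=s'/2$ and $p^2<s'$. Put $q=\sqrt{s-2-p^2}>4$ and $\nu=\Lambda^{-1/2}$. Define

$$g_0(z)=-\nu\|z\|,\qquad g_u=g_0+\min\big\{s,\max\{0,\ell_u\}\big\}.$$

The Lipschitz constants are at most $\sqrt{s-2}+s^{-1/2}\le\sqrt s$. Both functions vanish at $0$ and are bounded above by $s-\nu\|z\|$. Thus Assumption 2.1 holds, and $f(0)-\min f\le\delta s=\lambda G^2$.

*The cone.* The functions differ only where $qz_u>p\|z_\perp\|$. This is a cone $\mathcal C_u(\psi_0)$ with $\sin^2\psi_0=q^2/(p^2+q^2)\le1-p^2/s$, which gives (11).

*Every correct answer for $g_0$ has $\|\xi\|<s^{-1/2}$.* A convolution of log-concave functions is log-concave [18], so $\log Z$ is concave. It is also radial. Hence $\|b(\xi)\|$ is a nondecreasing function of $\|\xi\|$.

At $\xi=s^{-1/2}e_1$, Lemma 1(i) and a change of variables give

$$\|b(\xi)\|=\nu\,\frac{\mathbb E\big[\frac{z_1}{\|z\|}e^{z_1/\sqrt s-\nu\|z\|}\big]}{\mathbb E\big[e^{z_1/\sqrt s-\nu\|z\|}\big]}\ge\frac{\nu\,e^{-1/2}}{d\sqrt s}\,\mathbb E\big[\|z\|e^{-\nu\|z\|}\big].$$

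For the inequality, we symmetrized in $z_1$, used $z_1\sinh(z_1/\sqrt s)\ge z_1^2/\sqrt s$ and rotation invariance, and bounded the denominator by $e^{1/2}$.

We have $\mathbb E\|z\|\ge\sqrt{d/2}$ and $\nu\le d^{-1/2}$. Jensen's inequality under the law size-biased by $\|z\|$ gives

$$\mathbb E\big[\|z\|e^{-\nu\|z\|}\big]\ge\mathbb E\|z\|\;e^{-\nu d/\mathbb E\|z\|}\ge\sqrt{d/2}\;e^{-\sqrt2}.$$

Therefore $\|b(\xi)\|>0.1/\sqrt{\Lambda sd}\ge\sqrt s/(10\Lambda^2)\ge\varepsilon\sqrt s$. By monotonicity, the same holds whenever $\|\xi\|\ge s^{-1/2}$.

*No such point is correct for $g_u$.* Let $S=\{q-1\le z_u\le q\}$. On $S$ we have $\ell_u(z)\le q^2\le s$ and $0\le\nu z_u\le1$. Hence

$$g_u(z)\ge qz_u-(p+\nu)\|z_\perp\|-1\qquad\text{on }S.$$

Completing the square gives $\mathbb E[e^{qz_u};S]\ge\frac13e^{q^2/2}$. Two decreasing functions of $\|z\|$ are positively correlated, and $\mathbb Ee^{-\nu\|z\|}\ge e^{-1}$ by Jensen's inequality. With (10), this gives

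$$\mathbb Ee^{-(p+\nu)\|z_\perp\|}\ge\mathbb Ee^{-p\|z\|}\;\mathbb Ee^{-\nu\|z\|}\ge e^{p^2/2-A-1}.$$

Since $(p^2+q^2)/2-A=8$, we obtain $\mathbb E[e^{g_u(z)};S]\ge e^6/3$.

Now let $\|\xi\|\le s^{-1/2}$, so that $g_u(\xi+z)\ge g_u(z)-1$. We have

$$Z(\xi)\big(\langle u,b(\xi)\rangle-s^{-1/2}\big)=\mathbb E\big[(z_u-s^{-1/2})\,e^{g_u(\xi+z)}\big].$$

On $S$ the factor $z_u-s^{-1/2}$ is at least $2$, so $S$ contributes at least $2e^5/3$. The integrand is negative only where $z_u<s^{-1/2}$. There $\ell_u(\xi+z)\le2qs^{-1/2}\le2$, so $g_u(\xi+z)\le2$. That region contributes at least $-e^2\,\mathbb E(1+|z_u|)\ge-2e^2$.

The expectation is therefore positive, and $\|b(\xi)\|>s^{-1/2}\ge\varepsilon\sqrt s$. No answer is correct for both $g_0$ and $g_u$, and Lemma 4 applies. ∎
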